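\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{cor}[thrm]{Corollary}
\def\bbR{\mathbb{R}}
\def\class{\mathfrak{A}}
\def\classV{\mathfrak{V}}
\def\proof{\noindent\textsc{Proof.\ }}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{\Large\textbf{Every Lower Semicontinuous Function Greater than One
Is the Overshoot of a Segment of Switched Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozyakin, Kuznetsov and Pokrovskii proved that the overshoot of a matrix family with quasi-controllability measure at least $\sigma$ is either infinite or at most $1/\sigma$. We prove a converse, in the $\ell_1$ norm. Every lower semicontinuous function $F:[0,1]\to(1,\infty]$ is exactly the overshoot along a straight segment of families of six $6\times6$ matrices, whose only nontrivial invariant subspace is a line. If $F$ omits the interval $(1/\sigma,\infty)$, then adding constant matrices makes the quasi-controllability measure at least $\sigma$ without changing the overshoot. In a larger fixed dimension, the overshoot of stable rational families has no computable bound, and Lyapunov absolute stability is $\Sigma^0_2$-complete. The last two statements also hold for vertex families of matrices that become irreducible when one coordinate is deleted.
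\end{abstract}

\section*{\centering\normalsize INTRODUCTION}

A discrete system whose matrix may be switched at every step can be stable and still carry its state very far from the equilibrium. One therefore wants estimates of the overshoot that use only the matrices and the bare fact of stability. Kozyakin, Kuznetsov and Pokrovskii \cite{KKP} found such an estimate for quasi-controllable families, that is, for families without a nontrivial common invariant subspace. They also showed that, near such a family, instability survives perturbations and the overshoots of stable families are uniformly bounded. Their examples with triangular $2\times2$ matrices show that both properties can fail without quasi-controllability.

The exponential growth rate of a family, its joint spectral radius, is a fairly regular function. It is locally Lipschitz at quasi-controllable families \cite{W} and locally H\"older everywhere \cite{CS}. Stability itself is less regular. It has no semialgebraic criterion \cite{K}, and it is undecidable, even in a fixed dimension \cite{BT,BC}. Unstable systems may grow at fractional or irregular rates \cite{GZ,PJ,Mo,VM,CS}. These results do not tell how large or how irregular the overshoot of a \emph{stable} family can be. In particular, undecidability leaves room for an a priori estimate, because such an estimate assumes stability and need not recognize it.

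The simplest system to which the estimate of \cite{KKP} does not apply is
\begin{equation}\label{E0}
r(t+1)=(1-\ell)r(t),\qquad s(t+1)=s(t)+g\,r(t),
\end{equation}
where $0<\ell\le1$ and $g\ge0$. A reserve $r$ is gradually spent, and an integrator $s$ collects the proceeds. In the norm $|r|+|s|$ the overshoot is $\max\{1,g/\ell\}$. It may be large, but it is easily read off from the coefficients. This suggests two questions. Does some a priori estimate survive when a single integrator is attached to a quasi-controllable system? And does quasi-controllability give the overshoot any regularity beyond boundedness?

Both answers are negative. Our main result is that \emph{every lower semicontinuous function $[0,1]\to(1,\infty]$ is the $\ell_1$ overshoot of a six-dimensional system depending affinely on a parameter.} The system consists of a quasi-controllable part and one further coordinate. Among these functions, the restriction found in \cite{KKP} is the only one that quasi-controllability imposes. We then realize prescribed overshoots, up to constant factors, by the vertex families of \cite{KKP}. Finally, we describe the overshoots with values in $[2,\infty]$ that occur for rational entries, and deduce that no computable estimate exists.

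Several ingredients are borrowed. Compact families of triangular $2\times2$ matrices with fractional growth go back to \cite{GZ}. Colbrook and Stepaniants \cite[Section~3]{CS} obtain infinitely many systems of the type (\ref{E0}), transposed, from two fixed matrices, and Lemma~\ref{Lratio} uses the same device. Storing an infinite word in the digits of a real coefficient is familiar from analog computation \cite{SS}. Evaluating Diophantine polynomials by matrix products is also standard \cite{BH}. The closest completeness result known to us concerns isolated cut-points of probabilistic automata \cite{CSV}.

\section*{\centering\normalsize SEGMENTS OF MATRIX FAMILIES}

This section fixes the notation and collects the restrictions which the overshoot is known to satisfy.

\subsection*{\normalsize Definitions and basic properties}

Throughout, $\|x\|=|x_1|+\ldots+|x_N|$, and matrices and functionals carry the induced norms. Let $\class$ be a finite family of real $N\times N$ matrices, and consider the equation
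$$
x(t+1)=A(t)x(t),\qquad A(t)\in\class .
$$
Its \emph{overshooting measure} $\chi(\class)\in[1,\infty]$ is the supremum of the norms of all finite products of matrices from $\class$, including the empty product. The family is Lyapunov absolutely stable, or simply \emph{stable}, if $\chi(\class)<\infty$.

The family is \emph{quasi-controllable} if its matrices have no common nonzero proper invariant subspace. Let $\class_p(x)$ be the set of images of $x$ under products of at most $p$ factors. The \emph{quasi-controllability measure} $\sigma_p(\class)$ is the largest $\sigma$ such that, for each unit vector $x$, the absolutely convex hull of $\class_p(x)$ contains the ball of radius $\sigma$ centered at $0$.

A \emph{segment} is a family $\class(\tau)=\{A_1(\tau),\ldots,A_M(\tau)\}$ whose matrices depend affinely on $\tau\in[0,1]$. We say that it \emph{realizes} the function $\tau\mapsto\chi(\class(\tau))$. Its \emph{stability set} is the set on which this function is finite.

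\begin{thrm}[\cite{KKP}]\label{TK}
Let $p\ge N-1$. Quasi-controllability of $\class$ is equivalent to $\sigma_p(\class)>0$. A stable quasi-controllable family satisfies $\chi(\class)\le1/\sigma_p(\class)$. The stability set of a segment of quasi-controllable families is closed.
\end{thrm}

Two further restrictions are elementary. A realized function is lower semicontinuous, being a supremum of continuous functions. Also, $\chi(\class)=1$ means that all matrices of $\class$ have norm at most $1$. Hence the set on which a realized function equals $1$ is convex, and this value cannot be prescribed freely. We shall prescribe values in $(1,\infty]$.

\subsection*{\normalsize An example}

The following standard construction shows that the number of matrices can be traded for dimension.

\begin{ex}\label{Xpair}
Given $\class=\{A_1,\ldots,A_M\}$, let $T=\mathrm{diag}(A_1,\ldots,A_M)$, and let $S$ shift the $M$ blocks of $\bbR^{MN}$ cyclically. Then $\chi(\{S,T\})=\chi(\class)$.
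\end{ex}

Indeed, a product of $S$ and $T$ permutes the blocks and acts on each of them by a product of matrices from $\class$. Every such product occurs in this way.

\section*{\centering\normalsize SYSTEMS WITH PRESCRIBED OVERSHOOT}

We now show that, for functions greater than one, the restrictions listed above are the only ones.

\subsection*{\normalsize The realization theorem}

\begin{thrm}\label{Tmain}
Every lower semicontinuous function $F:[0,1]\to(1,\infty]$ is realized by a segment of families of six $6\times6$ matrices. For each family of this segment, the last coordinate axis is the only nonzero proper invariant subspace.
\end{thrm}

By Example~\ref{Xpair}, $F$ is also realized by pairs of $36\times36$ matrices. The proof occupies the next subsection. We first derive the converse of Theorem~\ref{TK}.

\begin{cor}\label{Cqc}
Let $0<\sigma<1$. A function $F:[0,1]\to(1,\infty]$ is realized by a segment with $\sigma_{N-1}(\class(\tau))\ge\sigma$ for all $\tau$ if and only if it is lower semicontinuous and takes no value in $(1/\sigma,\infty)$. One may always take $N=6$.
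\end{cor}

\proof
Necessity was explained above. For sufficiency, take the segment of Theorem~\ref{Tmain} and add all matrices $\sigma e_i\eta^T$, where $e_i$ is a coordinate vector and $\eta\in\{-1,1\}^6$. They send a unit vector $x$ to each of the vectors $\sigma e_i$, when $\eta$ is the sign pattern of $x$. So $\sigma_p\ge\sigma$ for all $p\ge1$.

The new matrices have norm $\sigma$. If $F(\tau)\le1/\sigma$, a product containing $j$ of them has norm at most $F(\tau)(\sigma F(\tau))^j\le F(\tau)$. If $F(\tau)=\infty$, the enlarged family is still unstable. \qed

\begin{cor}\label{Cset}
The stability sets of segments are exactly the countable unions of closed subsets of $[0,1]$. The stability sets of segments of quasi-controllable families are exactly the closed subsets. In both cases $N=6$ suffices.
\end{cor}

\proof
A stability set is the union of the closed sets $\{\chi\le k\}$, and in the quasi-controllable case it is closed by Theorem~\ref{TK}. Conversely, given closed sets $E_1,E_2,\ldots$, apply Theorem~\ref{Tmain} to $F(\tau)=1+\inf\{k:\tau\in E_k\}$. Given one closed set, apply Corollary~\ref{Cqc} with $\sigma=1/2$ to the function equal to $2$ on that set and to $\infty$ elsewhere. \qed

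\begin{ex}
Let $E_k\subset[0,1]$ be closed nowhere dense sets whose measures tend to $1$, and put $F(\tau)=2+\sum_{k:\,\tau\notin E_k}2^{-k}$. Corollary~\ref{Cqc} gives a segment of stable families with $\sigma_5\ge1/3$ whose overshooting measure is discontinuous almost everywhere.
\end{ex}

\subsection*{\normalsize Proof of Theorem \ref{Tmain}}

Two lemmas are needed. The first turns a supremum of ratios into an overshoot, following the pattern of (\ref{E0}).

Let $M_a$ be $d\times d$ matrices indexed by the letters of a finite alphabet. For a word $w=a_1\ldots a_k$, possibly empty, put $M_w=M_{a_k}\cdots M_{a_1}$. Let $v\in\bbR^d$, and let $\ell,g$ be linear functionals on $\bbR^d$. On vectors $x=(r,z,s)\in\bbR\times\bbR^d\times\bbR$ define
\begin{equation}\label{Efam}
\begin{aligned}
A_a(r,z,s)&=(r,\ M_az,\ s),\\
A_*(r,z,s)&=\bigl(r-\ell(z),\ (r-\ell(z))v,\ s+g(z)\bigr).
\end{aligned}
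\end{equation}

\begin{lem}\label{Lratio}
Let $0<\delta\le1/2$, and let all of $M_a,v,\ell,g$ have norm at most $\delta$. Suppose that $\ell(M_wv)>0$ and $g(M_wv)\ge0$ for all words $w$, and that
$$
\Phi:=\sup_w\frac{g(M_wv)}{\ell(M_wv)}\ge1+\delta .
$$
Then the family (\ref{Efam}) has overshooting measure $\Phi$. Even if $\Phi=\infty$, its solutions satisfy
\begin{equation}\label{Ebase}
|r(t)|+\|z(t)\|\le2\|x(0)\| .
\end{equation}
\end{lem}

\proof
Let $\Omega$ consist of the vectors $(r,r\zeta,s)$ in which $\zeta$ is either $0$ or one of the $M_wv$. This set is invariant under (\ref{Efam}), and $\|z\|\le\delta|r|$ on it. The matrices $A_a$ preserve $r$ and $s$. On $\Omega$, the matrix $A_*$ replaces them by $r(1-\ell(\zeta))$ and $s+rg(\zeta)$, where $0\le\ell(\zeta)<1$. Thus $|r|$ does not increase on $\Omega$. If $\Phi<\infty$, then $0\le g(\zeta)\le\Phi\ell(\zeta)$, so the function
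$$
V(x)=\Phi|r|+|s|
$$
does not increase on $\Omega$ either. Moreover, $\|x\|\le V(x)$ there.

By convexity it suffices to prove the upper bounds when $x(0)$ is a coordinate vector. The first and last coordinate vectors lie in $\Omega$ and have $V\le\Phi$. Any other one keeps norm at most $1$ until $A_*$ is first applied. It then enters $\Omega$ with $|r|,|s|\le1/2$, and so with $V\le\Phi$. This proves (\ref{Ebase}) and $\chi\le\Phi$.

For the lower bound, start from $(1,0,0)$ and apply $A_*$ to reach $(1,v,0)$. Fix $w$, and repeat $j$ times the letters of $w$ followed by $A_*$. The last coordinate becomes
$$
\frac{g(M_wv)}{\ell(M_wv)}\Bigl(1-(1-\ell(M_wv))^j\Bigr).
$$
The supremum of these numbers over $j$ and $w$ is $\Phi$. \qed

The ratios in the lemma do not change if the $M_a$, $v$, $\ell$ and $g$ are multiplied by a common positive number. Their norms can therefore be made as small as we please.

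Now put $G=1/F$ and $u=1+\tau$. The function $G:[0,1]\to[0,1)$ is upper semicontinuous. Let the letters $0,1,2,3$ act on a positive number $y$ by
$$
y\mapsto y+1,\qquad y\mapsto y/2,\qquad y\mapsto uy,\qquad y\mapsto y/u,
$$
respectively. Denote by $y_w(\tau)$ the result of applying the letters of $w$, from left to right, to $y=1$. Let $\mathcal Q$ be the countable set of Laurent polynomials $q$ in $u$ that have nonnegative dyadic rational coefficients and satisfy $q>G$ for all $\tau\in[0,1]$.

\begin{lem}\label{Lprog}
{\rm(a)} The pointwise infimum of $\mathcal Q$ is $G$.

{\rm(b)} Given a word $w$, $q\in\mathcal Q$ and $\eta>0$, there is a word $w'$ such that $q\le y_{ww'}\le q+\eta$ on $[0,1]$. It can be chosen to begin and end with nonzero letters and to contain no two adjacent zeros.
\end{lem}

\proof
(a) Fix $\tau_0$ and $h>G(\tau_0)$, and put $u_0=1+\tau_0$. The inequality $G<h$ holds in a neighborhood of $\tau_0$. The function
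$$
\frac h2\left(\Bigl(\frac u{u_0}\Bigr)^m+\Bigl(\frac{u_0}u\Bigr)^m\right)
$$
is at least $h$ everywhere and equals $h$ at $\tau_0$. For large $m$ it exceeds $1$ outside that neighborhood, and hence exceeds $G$ everywhere. Rounding its two coefficients upward gives elements of $\mathcal Q$ whose values at $\tau_0$ are arbitrarily close to $h$.

(b) Write $q=2^{-k}\sum_ju^{m_j}$, with repetitions allowed. Begin with $i\ge1$ letters $1$. For each $j$, multiply by $u^{-m_j}$, apply the letters $0,2,3$, and multiply by $u^{m_j}$. This adds $u^{m_j}$ to $y$. End with $k$ letters $1$. The resulting word has the required form, and $y_{ww'}=q+2^{-i-k}y_w$. It remains to take $i$ large. \qed

We turn to the theorem. List $\mathcal Q$ as $q_1,q_2,\ldots$, with each element occurring infinitely often. By Lemma~\ref{Lprog}(b), construct an infinite word
$$
a_1a_2a_3\ldots=w_1'\,0^2\,w_2'\,0^3\,w_3'\,0^4\ldots
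$$
such that its prefix $w_j$ ending with $w_j'$ satisfies $q_j\le y_{w_j}\le q_j+1/j$. Here $0^k$ is a run of $k$ zeros. Store this word in the number
$$
\theta=\sum_{i\ge1}a_i5^{-i},
$$
which does not depend on $\tau$. Let the letter $a$ act on a second variable by $\xi\mapsto5\xi-a$, and let $\xi_w$ be the result of applying $w$ to $\theta$. We claim that
\begin{equation}\label{Einf}
\inf_w\bigl(y_w(\tau)+625\,\xi_w^2\bigr)=G(\tau),\qquad 0\le\tau\le1 .
\end{equation}

For the prefix $w=a_1\ldots a_k$ we have $\xi_w=\sum_{i\ge1}a_{k+i}5^{-i}\in[0,3/4]$. Thus $\xi_{w_j}\to0$, and Lemma~\ref{Lprog}(a) shows that the infimum is at most $G(\tau)$. For the opposite inequality consider three cases.
\begin{itemize}
\item The word $w$ is not a prefix. After its first wrong letter, $\xi$ differs from a point of $[0,3/4]$ by a nonzero integer. It therefore lies in $(-\infty,-1/4]\cup[1,\infty)$, a set invariant under all four letters. Hence $625\xi_w^2>1$.
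\item The word $w$ is a prefix not followed by $00$. Then $\xi_w\ge1/25$, and $625\xi_w^2\ge1$.
\item The word $w$ is a prefix followed by $00$. Then either $w=w_j$ and $y_w\ge q_j>G$, or $w$ ends with $0$ and $y_w>1$.
\end{itemize}
Since $y_w>0$ and $G<1$, this proves (\ref{Einf}).

To make these operations linear, take $d=4$ and put
$$
T_az=(z_1,\ 5z_2-az_1,\ 25z_3-10az_2+a^2z_1),
$$
$$
\begin{aligned}
M_0z&=(T_0z,\ z_4+z_1),&\qquad M_1z&=(T_1z,\ z_4/2),\\
M_2z&=(T_2z,\ uz_4),& M_3z&=(uT_3z,\ z_4),
\end{aligned}
$$
$$
v=(1,\theta,\theta^2,1),\qquad \ell(z)=625z_3+z_4,\qquad g(z)=z_1 .
$$
The matrices are affine in $\tau$. By induction, $M_wv$ is a positive multiple of $(1,\xi_w,\xi_w^2,y_w)$. So (\ref{Einf}) says that $\Phi=F(\tau)$.

The function $F$ attains its minimum. Choose $0<\delta\le1/2$ with $1+\delta\le\min F$, and rescale the $M_a$, $v$, $\ell$ and $g$ by a small constant independent of $\tau$. By Lemma~\ref{Lratio}, the five matrices $A_0,\ldots,A_3,A_*$ realize $F$.

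The sixth matrix is $R=\mathrm{diag}(\frac12,\frac13,\frac14,\frac15,\frac16,0)$. By (\ref{Ebase}), $\|RW\|\le1$ for every product $W$ of the first five, so adding $R$ does not change $\chi$. Since $R$ has distinct eigenvalues, every invariant subspace is spanned by coordinate vectors. Nonzero entries of the other matrices give the links
$$
r\to z_1\to z_2\to z_3\to r,\qquad z_1\to z_4\to r,\qquad z_1\to s .
$$
An invariant subspace containing one of the first five coordinate vectors therefore contains all six. The last axis is invariant, and the theorem is proved. \qed

\subsection*{\normalsize Application to vertex families}

The \emph{vertex family} of an $N\times N$ matrix $A$, $N\ge2$, is
$$
\classV(A)=\{A,D_1A,\ldots,D_NA\},
$$
where $D_i$ reverses the sign of the $i$th coordinate. It is quasi-controllable exactly when $A$ is nonsingular and irreducible \cite{KKP}. Here irreducibility means that the graph of nonzero entries is strongly connected. Let $\beta$ be the smallest modulus of a nonzero off-diagonal entry. For a stable quasi-controllable vertex family, the estimates of \cite{KKP} give $\chi\le N\|A^{-1}\|\beta^{1-N}$.

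The two hypotheses play different roles. Nonsingularity can be dropped, but irreducibility cannot be relaxed even by one coordinate.

\begin{thrm}\label{Tirr}
If $A$ is irreducible and $\classV(A)$ is stable, then $\chi(\classV(A))\le N\beta^{1-N}$.
\end{thrm}

\proof
Let $P_i=(I-D_i)/2$, and let $W$ be a nonempty product of matrices from $\classV(A)$. Both $P_iA$ and $P_iW$ lie in the absolutely convex hull of all products, which is a bounded semigroup. Take a path $i=i_0,\ldots,i_k=j$ of distinct indices with $a_{i_{l+1}i_l}\ne0$. Then $0\le k\le N-1$, and
$$
Z=(P_{i_k}A)\cdots(P_{i_1}A)P_iW
$$
has bounded powers and vanishes outside row $j$. Hence $\beta^k|W_{ij}|\le|Z_{jj}|\le1$. For $W=A$ and a nonzero off-diagonal entry this gives $\beta\le1$. It follows that $|W_{ij}|\le\beta^{1-N}$ for all $W,i,j$. \qed

\begin{thrm}\label{Tvert}
There are absolute constants $N$ and $C$ with the following property. For every lower semicontinuous $F:[0,1]\to[2,\infty]$ there is an $N\times N$ matrix
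\begin{equation}\label{Eblock}
A(\tau)=\begin{pmatrix}B(\tau)&0\\ b^T&1\end{pmatrix},
\end{equation}
affine in $\tau$ and with $B(\tau)$ irreducible of order $N-1$, such that
$$
C^{-1}F(\tau)\le\chi(\classV(A(\tau)))\le CF(\tau),\qquad0\le\tau\le1 .
$$
\end{thrm}

\proof
We imitate the family (\ref{Efam}) which realizes $F$, one coordinate at a time. Any departure from the intended order of sign reversals will destroy almost all of the state except the integrator.

\emph{Encoding.} Put $n=d+2$ and $K=2n-1$. Take $\delta=\varepsilon/(12n)$ in Lemma~\ref{Lratio}, where $\varepsilon\in(0,1)$ will depend only on $n$. Read a vector $X\in\bbR^n$ as the data $r=X_n$ and $z_i=X_i-X_n$, $i\le d$. For a letter $a$, which may now be $*$, write $A_a(r,z,s)=(r',z',s')$ and define the linear map
$$
H_aX=(r'+z_1',\ \ldots,\ r'+z_d',\ r'+s'-s,\ r').
$$
Set $(H_aX)_0=X_n$ and $\psi_{a,i}(X)=(H_aX)_i-(H_aX)_{i-1}$ for $1\le i\le n$. Since
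$$
|r'-r|+\|z'\|+|s'-s|\le3\delta(|r|+\|z\|)\le6n\delta\max_j|X_j|,
$$
we have $|\psi_{a,i}(X)|\le\varepsilon\max_j|X_j|$.

\emph{The matrix.} Call the pairs $\gamma=(a,i)$ gates. Join them by the arrows $(a,i)\to(a,i+1)$ for $i<n$, and $(a,n)\to(a',1)$ for all $a,a'$. Let $L=\lceil2/\varepsilon\rceil$. The coordinates of the new system are $c_{\gamma,0},\ldots,c_{\gamma,L}$ for each gate, then $\omega_2,\ldots,\omega_K$, and finally $S$. Introduce the linear forms
$$
o_\gamma=\frac12\Bigl(\frac1L\sum_{l=1}^Lc_{\gamma,l}-c_{\gamma,0}\Bigr),\qquad \omega_1=\sum_\gamma o_\gamma .
$$
The matrix $A(\tau)$ performs the simultaneous substitution
$$
\begin{aligned}
c_{\gamma,l}&\leftarrow\varphi_\gamma:=\sum_{\gamma'\to\gamma}o_{\gamma'}+\psi_{a,i}(\omega_{i+n-1},\ldots,\omega_i),&&\gamma=(a,i),\quad 0\le l\le L,\\
\omega_k&\leftarrow\omega_{k-1},&&2\le k\le K,\\
S&\leftarrow S+\sum_a(o_{a,n-1}-o_{a,n}).
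\end{aligned}
$$
It is affine in $\tau$ and has the form (\ref{Eblock}). The graph of gates is strongly connected, and its arrows give nonzero entries because $\varepsilon<1$. The coordinates of the gates feed the chain $\omega_2,\ldots,\omega_K$. Finally, $\omega_K$ feeds the gate $(*,n)$, since $\psi_{*,n}(X)=-g(z)$ is a nonzero multiple of $X_1-X_n$. Thus $B(\tau)$ is irreducible.

\emph{Faults.} After multiplication by $A(\tau)$, all $o_\gamma$ vanish. Reversing $c_{\gamma,0}$ then makes $o_\gamma=\varphi_\gamma$, and we say that $\gamma$ \emph{fires}. Reversing another $c_{\gamma,l}$ makes $o_\gamma=-\varphi_\gamma/L$. So at each time $t\ge1$ at most one $o_\gamma$ is nonzero.

Let step $t$ lead from time $t-1$ to time $t$, and put $\mu_t=\max_{1\le k\le K}|\omega_k(t)|$. For $t\ge2$,
\begin{equation}\label{Estep}
\begin{gathered}
|\omega_1(t)|\le|\omega_1(t-1)|+\varepsilon\mu_{t-1},\qquad \mu_t\le2\mu_{t-1},\\
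|c_{\gamma,l}(t)|\le2\mu_{t-1},\qquad |S(t)|\le|S(t-1)|+\mu_{t-1}.
\end{gathered}
\end{equation}
Call step $t\ge2$ a \emph{fault} if it fires no gate, or if steps $t-1$ and $t$ fire gates $\gamma'$ and $\gamma$ with no arrow $\gamma'\to\gamma$. In either case $|\omega_1(t)|\le\varepsilon\mu_{t-1}$. By (\ref{Estep}), $|\omega_1(t+j)|\le2^{j+1}\varepsilon\mu_{t-1}$, whatever the following steps are. The other $\omega_k$ hold earlier values of $\omega_1$, up to sign. Hence a fault at step $t$ implies
\begin{equation}\label{Efault}
\mu_{t+K-1}\le2^K\varepsilon\mu_{t-1}.
\end{equation}

\emph{Intervals without faults.} Suppose that steps $t_0+1,\ldots,t_1$ are not faults, where $t_0\ge1$. We claim that, for $t_0\le t\le t_1$,
\begin{equation}\label{Egood}
\mu_t\le C_1\mu_{t_0},\qquad |S(t)-S(t_0)|\le C_1F(\tau)\mu_{t_0},
\end{equation}
with an integer $C_1\ge1$ depending only on $n$. Intervals shorter than $n$ are covered by (\ref{Estep}). In any other interval, some gate $(a',n)$ fires at a time $t_*\le t_0+n$, and $\mu_{t_*}\le2^n\mu_{t_0}$. Let $X=(\omega_n,\ldots,\omega_1)$ at that time.

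The next gates are $(a,1),\ldots,(a,n)$ for some letter $a$. By the definition of $\psi_{a,i}$, they place the successive entries of $H_aX$ in $\omega_1$. With a delay of one step, they add $(H_aX)_{n-1}-(H_aX)_n=s'-s$ to $S$. The same happens in each later group of $n$ steps. So the system follows a solution of (\ref{Efam}) whose initial vector $(r,z,0)$ has norm at most $2n\mu_{t_*}$. Inequality (\ref{Ebase}) bounds all values placed in $\omega_1$ by $12n\mu_{t_*}$. By Lemma~\ref{Lratio}, the complete groups together change $S$ by at most $2nF(\tau)\mu_{t_*}$. The steps at the two ends are estimated by (\ref{Estep}), and (\ref{Egood}) follows.

\emph{Conclusion.} Take $\varepsilon=1/(2^{K+1}C_1)$. Starting at time $1$, divide a solution into cycles. Each cycle consists of the steps preceding the next fault, followed by $K$ steps beginning with that fault. If no further fault occurs, the cycle is infinite. By (\ref{Efault}) and (\ref{Egood}), each finite cycle at least halves $\mu$. During a cycle starting at $t_0$, the increase of $|S|$ and the moduli of all other coordinates are at most $C_2F(\tau)\mu_{t_0}$, where $C_2$ depends only on $n$. The order and norm of $A(\tau)$ are also bounded in terms of $n$. Summing the geometric series gives $\chi\le CF(\tau)$.

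For the lower bound, start with $c_{\gamma,0}=-2$ for one gate $\gamma=(a,n)$, with $\omega_2=\ldots=\omega_n=1$, and with all other coordinates zero. This vector has norm $n+1$ and encodes $(r,z,s)=(1,0,0)$. Firing gates along the arrows reproduces any solution of (\ref{Efam}) from that point. The last part of the proof of Lemma~\ref{Lratio} now gives $\chi\ge F(\tau)/(n+1)$. \qed

\section*{\centering\normalsize ABSENCE OF COMPUTABLE ESTIMATES}

So far the function $F$ has been stored in one real number $\theta$. In this last section we determine what remains possible with rational coefficients.

A lower semicontinuous function $F$ on $[0,1]$ is \emph{lower semicomputable} if some algorithm lists all pairs $(J,c)$ such that $J\subseteq[0,1]$ is a closed interval with rational ends, $c$ is rational, and $F>c$ on $J$.

Let $W_0,W_1,\ldots$ be the standard enumeration of the recursively enumerable sets of nonnegative integers. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma} in the following form. There is an integer polynomial $P(e,\xi,\nu_1,\ldots,\nu_k)$ such that, for integers $e,\xi\ge0$, we have $\xi\in W_e$ if and only if $P=0$ for some nonnegative integers $\nu_1,\ldots,\nu_k$.

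\begin{thrm}\label{Trat}
A function $F:[0,1]\to[2,\infty]$ is realized by a segment with rational coefficients if and only if it is lower semicomputable. The segment can be computed from an algorithm for $F$, with the order and number of its matrices independent of $F$, and with a line as the only nonzero proper invariant subspace. For such $F$, Theorem~\ref{Tvert} holds with computably chosen rational coefficients and other absolute constants $N,C$.
\end{thrm}

\proof
By compactness, $\chi(\class(\tau))>c$ on $J$ if and only if, for some finite set of products, the maximum of their norms exceeds $c$ on $J$. For a given finite set and rational coefficients this is decidable. Necessity follows.

Conversely, let $F$ be lower semicomputable. Call a word $w$ in the letters $0,1,2,3$ \emph{good} if $y_w>1/F$ on $[0,1]$. By Lemma~\ref{Lprog}, the infimum of $y_w$ over good words is $1/F$. A word is good exactly when $[0,1]$ is covered by finitely many rational intervals, on each of which $F>c$ and $cy_w>1$ for some rational $c>0$. Hence the good words can be listed.

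Keep the maps $\xi\mapsto5\xi-a$, but start them from $1$ instead of $\theta$. Then $\xi_w$ is a positive integer which determines $w$: only the empty word gives $1$, and otherwise the last letter is determined by $\xi_w$ modulo $5$. Compute an index $e$ with $W_e=\{\xi_w:w\text{ is good}\}$. Add $k$ letters, of which the $i$th increases a counter $\nu_i$, initially zero, by $1$ and changes nothing else. For words in the enlarged alphabet,
\begin{equation}\label{Edio}
\inf_w\bigl(y_w+P(e,\xi_w,\nu_w)^2\bigr)=1/F .
\end{equation}
Indeed, if $P\ne0$, the expression exceeds $1$. If $P=0$, the old letters of $w$ form a good word. Every good word can be extended by new letters so that $P=0$.

Let $z$ list all monomials in $\xi,\nu_1,\ldots,\nu_k$ of degree at most $2\deg P$, beginning with $1$, and then $y$. Each letter acts linearly on the monomials. As before, for the letter $3$ we multiply the monomials by $u$ instead of dividing $y$ by $u$. This gives matrices $M_a$ that are affine in $\tau$ with rational coefficients. Let $v$ be the initial value of $z$, let $g(z)=z_1$, and let $\ell$ be the linear form representing $y+P^2$. After a rational rescaling, Lemma~\ref{Lratio} and (\ref{Edio}) show that the family (\ref{Efam}) realizes $F$. The proof of Theorem~\ref{Tvert} applies to this family unchanged and preserves rationality.

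Finally, add two matrices whose last row and column vanish. On $(r,z)$, let one be diagonal with distinct rational entries in $(0,1/2]$, and let the other be half a cyclic permutation. As in the proof of Theorem~\ref{Tmain}, this preserves $\chi$ and leaves the last axis as the only nontrivial invariant subspace. \qed

\begin{cor}\label{Cbb}
There is a segment with rational coefficients, stable for every $\tau\in[0,1]$, such that $\chi(\class(1/m))$ eventually exceeds every computable function of $m$. Its families can be chosen to have a line as their only nontrivial invariant subspace, or to be pairs, or to be vertex families of matrices (\ref{Eblock}) with irreducible $B$. In none of these classes is there an algorithm that returns an upper bound for the overshoot of every stable rational family.
\end{cor}

\proof
Let $h(m)$ be the longest running time of an $m$-state, two-symbol Turing machine that halts on the blank tape. This function eventually exceeds every computable function \cite{R}, and the true inequalities $h(m)>c$ can be listed. Put $F(0)=2$ and
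$$
F(\tau)=2+\max\{h(m):m\ge1,\ m\tau<2\},\qquad 0<\tau\le1 .
$$
This function is finite and lower semicomputable, and $F(1/m)>h(m)$. Apply Theorem~\ref{Trat} and Example~\ref{Xpair}. \qed

By contrast, suppose that the families of a segment are stable and quasi-controllable for $\tau>0$. Then $\sigma_{N-1}(\class(\tau))$ is a positive semialgebraic function on $(0,1]$, and Theorem~\ref{TK} bounds $\chi(\class(1/m))$ by a polynomial in $m$.

\begin{cor}\label{Csigma}
In each of the three classes of Corollary~\ref{Cbb}, stability of rational families is $\Sigma^0_2$-complete in some fixed dimension.
\end{cor}

\proof
Stability says that there exists an integer bounding the norms of all products, so it belongs to $\Sigma^0_2$. Apply Theorem~\ref{Trat}, and Example~\ref{Xpair} for pairs, to the constant function $F=2+\sup(W_e\cup\{0\})$. The family at $\tau=0$ is stable if and only if $W_e$ is finite. Finiteness of $W_e$ is $\Sigma^0_2$-complete \cite{So}. \qed

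For a quasi-controllable rational family, instability is certified by one product of norm greater than $1/\sigma_{N-1}$. Corollary~\ref{Csigma} shows that, once a single invariant line is allowed, neither stability nor instability always has a finite certificate that an algorithm can check.

We do not know the least dimension in which Theorem~\ref{Tmain} holds, and we have not tried to evaluate the dimensions in Theorems~\ref{Tvert} and~\ref{Trat}.

\begin{thebibliography}{99}

\bibitem{BH} P.~Bell, V.~Halava, T.~Harju, J.~Karhum\"aki and I.~Potapov, Matrix equations and Hilbert's tenth problem, \emph{Internat. J. Algebra Comput.} 18 (2008).

\bibitem{BC} V.~Blondel and V.~Canterini, Undecidable problems for probabilistic automata of fixed dimension, \emph{Theory Comput. Syst.} 36 (2003), 231--245.

\bibitem{BT} V.~Blondel and J.~Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems Control Lett.} 41 (2000), 135--140.

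\bibitem{CSV} R.~Chadha, A.~P.~Sistla and M.~Viswanathan, Probabilistic automata with isolated cut-points, \emph{Proc. MFCS}, 2013.

\bibitem{CS} M.~Colbrook and G.~Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.

\bibitem{GZ} N.~Guglielmi and M.~Zennaro, On the asymptotic properties of a family of matrices, \emph{Linear Algebra Appl.} 322 (2001), 169--192.

\bibitem{K} V.~Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, \emph{Automat. Remote Control} 51 (1990), 754--759; corrected version, arXiv:1301.5409.

\bibitem{KKP} V.~Kozyakin, N.~Kuznetsov and A.~Pokrovskii, Quasi-controllability and estimates of amplitudes of transient regimes in discrete systems, arXiv:0909.4374.

\bibitem{Ma} Yu.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{Mo} I.~Morris, Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth, arXiv:2111.10225.

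\bibitem{PJ} V.~Protasov and R.~Jungers, Resonance and marginal instability of switching systems, arXiv:1411.0497.

\bibitem{R} T.~Rad\'o, On non-computable functions, \emph{Bell System Tech. J.} 41 (1962), 877--884.

\bibitem{SS} H.~Siegelmann and E.~Sontag, Analog computation via neural networks, \emph{Theoret. Comput. Sci.} 131 (1994), 331--360.

\bibitem{So} R.~Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

\bibitem{VM} J.~Varney and I.~Morris, On marginal growth rates of matrix products, arXiv:2209.00449.

\bibitem{W} F.~Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

\end{thebibliography}

\end{document}
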